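# Four Rounds Are Necessary and Sufficient for Optimal Exact Matrix Completion Under the Sparsity-Number Parametrization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much adaptivity is needed to exactly complete an $m\times n$ matrix of rank $r$ when every nonzero vector of its column space has at least $k$ nonzero coordinates and every nonzero vector of its row space has at least $t$. Put $\Lambda=mn/(kt)$. Ramazanli and Póczos recover such a matrix from $\mathcal O((m+n)r+r\Lambda)$ entries, finding one pivot at a time. We show that for small rank the optimal complexity $\widetilde\Theta((m+n)r+\Lambda)$ is reached with four batches of observations, and in general not with three. The lower bound hides a block among decoys and forces every three-round algorithm to lose a factor polynomial in $r$. The four-round algorithm does not wait to identify a column basis. Instead, it uses the sparsity-number as the distance of an error-correcting code.

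## 1 Introduction

In this paper, we ask how far the guarantees for adaptive matrix completion can be improved in two resources at once: the number of observations, and the number of rounds in which they are made. When entries come from laboratory measurements, many can be taken in parallel, but each batch has to wait for the previous results.

Krishnamurthy and Singh (2013, 2014) showed that adaptive sampling removes the need for an incoherent row space, and Balcan and Zhang (2016) sharpened their bounds. Ramazanli and Póczos (2020) replaced coherence by the sparsest vectors of the column and row spaces. Their algorithm **ERR** uses each pivot to look for the next, so as written it takes at least $r$ rounds.

The question of rounds is specific to this parametrization. If both spaces have bounded coherence, one batch of random rows and columns is already optimal up to a logarithm (see Xu et al., 2015; Hariri, 2026). The sparsity-number allows much of the rank to sit in a small block, and allows one block to conceal another.

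**Our Contributions.**

- We prove that three-round algorithms need $\Omega(r^{3/4}\sqrt{m\Lambda})$ observations. This exceeds the fully adaptive complexity by as much as $r^{1/4}$, up to logarithms.
- We give a four-round algorithm that uses $\widetilde{\mathcal O}((m+n)r+\Lambda)$ observations. This is optimal up to logarithms for any number of rounds. It applies, for example, if $k,t\ge r^3$, or if $k=t$ and $m,n\ge r^7$.
- Under the same condition, a three-round variant uses $\widetilde{\mathcal O}((m+n)r+r\Lambda)$ observations, which is the rate of **ERR**. Two rounds cannot achieve this rate in general.

**Related Work.** The closest work is Ramazanli and Póczos (2020). Ramazanli (2022) obtains the same bound with a single pass over the columns followed by reading the pivot rows, but the queries within that pass are still sequential. A one-sided form of the sparsity-number appears as the *stability* of Zhu, So and Ye (2011). Kacham and Woodruff (2023) prove round lower bounds for recovery from noisy linear measurements, where the difficulty comes from the noise.

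We borrow several ideas. Balcan, Li, Woodruff and Zhang (2019) bound non-adaptive rank testing by planting a block whose rank cannot be seen from few entries, and each of our decoys is such a block. Capturing the rank in a random submatrix goes back to Krauthgamer and Sasson (2003). That few elements lie outside the span of a random sample is the principle behind the algorithms of Clarkson (1995) and of Karger, Klein and Tarjan (1995).

## 2 Preliminaries

**Notations.** The target $\mathbf M\in\mathbb R^{m\times n}$ has column space $\mathbb U$ and row space $\mathbb V$. We write $\mathbf M_{R:C}$ for the submatrix on rows $R$ and columns $C$, omitting a set that contains all indices. For a set $\omega$ of positions, $\mathbf M_\omega$ is the vector of entries on $\omega$. The pseudoinverse is $\mathbf M^+$. A tilde hides powers of $\log(m+n)$.

### 2.1 Problem Setup

**Sparsity-number.** Following Ramazanli and Póczos, let
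$$\psi(\mathbb U)=\min\{\|x\|_0: x\in\mathbb U,\ x\ne0\}.$$
Its complement $m-\psi(\mathbb U)$ is the sparsity-number. We consider the class $\mathcal M$ of matrices with rank at most $r\le\min\{m,n\}$, $\psi(\mathbb U)\ge k$ and $\psi(\mathbb V)\ge t$. Algorithms know $r,k,t$.

**Rounds.** A $p$-round algorithm observes the entries on sets $\Omega_1,\dots,\Omega_p$ and then outputs a matrix. Each choice is a measurable function of its randomness and the earlier answers. Its cost is the number of distinct entries observed. Let $Q_p$ be the least worst-case cost of a $p$-round algorithm that outputs $\mathbf M$ with probability at least $2/3$ for every $\mathbf M\in\mathcal M$. Let $Q_\infty=\min_pQ_p$.

### 2.2 Matrix Completion with Adaptive Sampling

**ERR** maintains a nonsingular submatrix whose rows and columns are fully observed. It probes random entries until one of them enlarges this submatrix. For failure probability $\epsilon$, its stated observation complexity is
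$$(m+n-r)r+2\Lambda\min\Big\{t\log\frac r\epsilon,\ r+2+\log\frac1\epsilon\Big\}.$$
For $t\ge r$ and constant $\epsilon$, this has order $(m+n)r+r\Lambda$. We use this bound only for comparison.

## 3 Main Results

We first state the lower bound and then the algorithm. All proofs are in the appendices. Lower bounds assume
$$r\ge3,\qquad 4r\le k\le m/4,\qquad 4r\le t\le n/4,\tag{1}$$
and $c>0$ denotes an absolute constant.

### 3.1 Three Rounds Are Not Enough

The hard matrix has about $\sqrt r$ disjoint blocks, each of rank about $\sqrt r$. One block also carries a faint *mask* of rank about $r/3$. On $2t$ of its columns it carries a still fainter component of that rank. Finally, one row outside all blocks holds a random vector from the row space of this last component.

To recover that row, an algorithm must observe it on about $r/3$ of the $2t$ special columns. The first round cannot tell which block is special. The second may find the block, but it knows too few of the block's rows to see through the mask on new columns. The third must therefore guess where the special columns are.

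**Theorem 1.** *Assume (1) and $kt\le n\le m$. Then*
$$Q_3\ge c\,r^{3/4}\sqrt{m\Lambda}.$$
*This holds even if the algorithm is told the exact rank.*

### 3.2 Exact Recovery in Four Rounds

The algorithm draws a random *window* $I\times J$ that preserves the rank. The window has about $r^2\Lambda$ entries, too many to observe. To *scan* column $j$ means to observe $\mathbf M_{I:j}$, and to scan row $i$ means to observe $\mathbf M_{i:J}$.

We begin by scanning random sets $I_0\subseteq I$ and $J_0\subseteq J$. Let $\mathbb U_0$ be the column space of $\mathbf M_{:J_0}$.

- Column $j$ is *exceptional* if $\mathbf M_{:j}\notin\mathbb U_0$.
- Column $j$ is *exposed by* a row set $R$ if $\mathbf M_{R:j}$ is outside the column space of $\mathbf M_{R:J_0}$.

An exposed column is exceptional, and it stays exposed when $R$ grows. For rows, the definitions are transposed, with $I_0$ in place of $J_0$. Let $R_q$ and $C_q$ be the rows and columns scanned in the first $q$ rounds.

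---

**ERB: Exact recovery in batches.**

**Input:** $r,k,t$, $\epsilon\in(0,1)$, $p\in\{3,4\}$, $\theta\in(0,1]$.

**Initialize:** Set $L=\ln(4(m+n)/\epsilon)$, $\alpha=\min\{1,16rL/k\}$ and $k'=\alpha k/2$. Put each row in $I$ with probability $\alpha$. Put each row of $I$ in $I_0$ with probability $\theta$, and in $I_1$ with probability $\min\{1,4L/k'\}$. Define $\beta,t',J,J_0,J_1$ in the same way from $t$. All choices are independent.

*Every instruction is also executed with rows and columns exchanged.*

1. In round 1, scan the columns $J_0$. If $p=4$, observe $\mathbf M_{I_1:J_1}$. If $p=3$, scan the columns $J_1$.
2. In each round $q=2,\dots,p$, do the following in one batch.
   - (a) Scan every column of $J$ exposed by $R_{q-1}$. If $q=2$, also scan every column of $J_1$ exposed by $I_0\cup I_1$.
   - (b) Extend the set of fully observed columns to a subset of $C_{q-1}$ that indexes a column basis of $\mathbf M_{I:C_{q-1}}$.
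   - (c) If $q=p$, observe $\mathbf M_{i:j}$ for every $i\in[m]$ exposed by $C_{p-2}$ and every $j\in J$ exposed by $R_{p-1}$.
3. Compute $\mathbf M_{:J}$ by the decoding in Appendix B, Step 4.

**Output:** $\mathbf M_{:J}\,\mathbf M_{I:J}^+\,\mathbf M_{I:}$.

---

The analysis does not require the fully observed columns to span $\mathbb U$. We show that every row is either handled by instruction (c), or can be predicted on $J$ with fewer than $t'/2$ mistakes. The row space has distance at least $t'$ on $J$, so these mistakes can be corrected without another round.

**Theorem 2.** *For every $\mathbf M\in\mathcal M$, **ERB** recovers $\mathbf M$ in $p\in\{3,4\}$ rounds with probability at least $1-\epsilon$. With the stopping rule of Appendix B, Step 5, its expected cost is at most*
$$(m+n-r)r+\mathcal O(L^2)\left[(r^{4-p}+\theta r^2)\Lambda+\frac{r^2}{\theta}\Big(\frac mk+\frac nt\Big)+\frac{r(k+t+r)}{\theta^2}\right].$$

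The bound simplifies when the rank is small, in the sense that
$$\min\Big\{\frac mk+rt,\ \frac nt+rk\Big\}\ge r^4.\tag{2}$$
Condition (2) holds if $k,t\ge r^3$. By the AM–GM inequality, it also holds if $k=t$ and $m,n\ge r^7$.

**Corollary 3.** *Under (2),*
$$Q_3=\widetilde{\mathcal O}((m+n)r+r\Lambda),\qquad Q_4=\widetilde{\mathcal O}((m+n)r+\Lambda).$$

### 3.3 The Optimal Number of Rounds

The remaining bounds are simpler. The term $(m+n)r$ in part (i) is the usual parameter count (Krishnamurthy and Singh, 2013).

**Theorem 4.** *Assume (1).*

- *(i) $Q_\infty\ge c((m+n)r+\Lambda)$.*
- *(ii) $Q_1\ge c\,rmn/\min\{k,t\}$.*
- *(iii) If $\max\{k,t\}\ge r^2$, then $Q_2=\widetilde\Theta((m+n)r+r^2\Lambda)$.*

**Corollary 5.** *Under (1) and (2), $Q_4=\widetilde{\mathcal O}(Q_\infty)$. If moreover $n\le m$ and $r^{1/2+\delta}\le n/(kt)\le r^{3/2-\delta}$ for some $\delta\in(0,1/2]$, then*
$$Q_3=\widetilde\Omega(r^{\delta/2}Q_4).$$

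## 4 Comparison on an Example

Take $m=n=r^7$ and $k=t=r^3$, so that $\Lambda=nr=r^8$. All the hypotheses above hold.

| Algorithms | Rounds | Observations |
|---|---|---|
| Best possible | 1 | $\Omega(r^{12})$ |
| Best possible | 2 | $\widetilde\Theta(r^{10})$ |
| Best possible | 3 | $\Omega(r^{8.25})$ and $\widetilde{\mathcal O}(r^9)$ |
| Best possible | 4 or more | $\widetilde\Theta(r^8)$ |
| **ERR**, stated bound | at least $r$ | $\mathcal O(r^9)$ |

## 5 Conclusion

In the range given by (1) and (2), four is the least number of rounds that always matches full adaptivity up to logarithms.

Three questions remain open. We have not determined $Q_3$ exactly. We do not know whether four rounds suffice without (2). Finally, our results concern observations only: the decoding in **ERB** is a nearest-codeword search, and we do not claim that it runs in polynomial time.

## Appendix A: Proof of Theorem 1

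### A.1 The Hard Distribution

Let $h=\lfloor r/3\rfloor$. Take positive integers $b,w$ with
$$b^2\le h,\qquad 4bk\le m,\qquad w\ge4t,\qquad bw\le n.\tag{3}$$
Fix disjoint row sets $A_1,\dots,A_b$ of size $2k$, and a row $i^*$ outside them. Fix disjoint column sets $B_1,\dots,B_b$ of size $w$, and a set $B\subset B_1$ of size $2t$.

The following factors are independent. Each has independent standard Gaussian entries in the listed rows and zeros elsewhere.

| Factors | Number of columns | Nonzero rows |
|---|---|---|
| $\mathbf X_a,\ \mathbf Y_a$ for $a\in[b]$ | $b$ | $A_a,\ B_a$ |
| $\mathbf X,\ \mathbf Y$ | $h$ | $A_1,\ B_1$ |
| $\mathbf X',\ \mathbf Y'$ | $h$ | $A_1,\ B$ |

Let $\xi\in\mathbb R^h$ be an independent standard Gaussian vector. For $\eta>0$, define
$$\mathbf D=\sum_{a=1}^b\mathbf X_a\mathbf Y_a^\top,\qquad \mathbf N=\mathbf D+\eta\,\mathbf X\mathbf Y^\top+\eta^2\,\mathbf X'\mathbf Y'^\top,\qquad \mathbf M=\mathbf N+e_{i^*}(\mathbf Y'\xi)^\top.$$

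**Lemma 6.** *Almost surely, $\mathbf M\in\mathcal M$ and its rank is exactly $b^2+2h$.*

*Proof.* Write $\mathbf M=\mathbf F\mathbf G^\top$, where
$$\mathbf F=[\mathbf X_1,\dots,\mathbf X_b,\ \eta\mathbf X,\ \eta^2\mathbf X'+e_{i^*}\xi^\top],\qquad \mathbf G=[\mathbf Y_1,\dots,\mathbf Y_b,\ \mathbf Y,\ \mathbf Y'].$$
Both have $b^2+2h\le r$ columns.

Let $z\ne0$. On some $A_a$, the vector $\mathbf Fz$ is a nontrivial combination of at most $r$ independent Gaussian columns. Almost surely all their maximal minors are nonzero. So $\mathbf Fz$ has fewer than $r$ zeros on $A_a$, and $\|\mathbf Fz\|_0>2k-r\ge k$.

The same argument on $B$ or on one of $B_2,\dots,B_b$ gives $\|\mathbf Gz\|_0\ge t$. In particular, both factors have full column rank. ∎

### A.2 Tools

In the *run on* a random matrix $\mathbf P$, we shuffle its rows and columns by independent uniform permutations and give the result to the algorithm. We always describe the sets $\Omega_q$ in the coordinates before shuffling.

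By averaging, it suffices to bound the success probability of a deterministic algorithm. By truncation, we may assume that it observes at most $Q$ entries on every input, including inputs outside $\mathcal M$. Below, $o(1)$ tends to zero as $\eta\to0$, with all other parameters fixed, uniformly over algorithms.

Since the first batch is chosen without seeing the matrix, each position lies in $\Omega_1$ with probability at most $Q/(mn)$. For later rounds we use symmetry.

**Lemma 7.** *Suppose the law of $\mathbf P$ is invariant under a group $\Gamma$ of pairs of row and column permutations. In the run on $\mathbf P$, each position of a $\Gamma$-orbit $O$ is observed with probability at most $Q/|O|$.*

*Proof.* Let $g$ be the shuffle and let $\gamma\in\Gamma$. The pair $(g\gamma^{-1},\gamma\mathbf P)$ has the same law as $(g,\mathbf P)$ and produces the same input. Its observed set, in unshuffled coordinates, is the image under $\gamma$ of the original one. So all positions of $O$ are equally likely to be observed, and these probabilities sum to at most $Q$. ∎

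**Lemma 8.** *Let $\mathbf P,\mathbf P'$ be random matrices depending on $\eta$. Let $\mathcal W$ be a family of position sets such that the total variation distance between $\mathbf P_\omega$ and $\mathbf P'_\omega$ tends to zero for each $\omega\in\mathcal W$. Let $\mathcal E$ be a property of $(\Omega_1,\dots,\Omega_{q+1})$ that implies $\Omega_1\cup\dots\cup\Omega_q\in\mathcal W$. Then the probabilities of $\mathcal E$ in the two runs differ by $o(1)$.*

*Proof.* Fix the shuffle and a tuple $(\omega_1,\dots,\omega_{q+1})$ with property $\mathcal E$. Whether the algorithm chooses this tuple is decided by the entries on $\omega=\omega_1\cup\dots\cup\omega_q$. So its two probabilities differ by at most the total variation distance on $\omega$. Sum over the at most $2^{(q+1)mn}$ tuples and average over the shuffle. ∎

To apply Lemma 8 we use the following *shift fact*. If a random vector $W$ has a density and $v$ is fixed, then $W+\eta v$ converges to $W$ in total variation. This is continuity of translation in $L^1$. By dominated convergence, we may apply it after conditioning on other variables.

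**Lemma 9.** *If $\omega\subseteq A_1\times B_1$ and $|\omega|\le b^2$, then $\mathbf D_\omega$ has a density.*

*Proof.* We use induction on $|\omega|$, the empty case being trivial. Some row or column contains between $1$ and $b$ positions of $\omega$, since otherwise $|\omega|\ge(b+1)^2$. Say it is row $i$, with positions $\{i\}\times S$. The case of a column is symmetric.

The other entries on $\omega$ have a density by induction, and they do not involve row $i$ of $\mathbf X_1$. Condition on everything except that row. Almost surely $(\mathbf Y_1)_{S:}$ has independent rows, so $\mathbf D_{i:S}$ is a nondegenerate Gaussian vector. Hence the joint law is absolutely continuous. ∎

### A.3 The Last Round

For a $p$-round algorithm, let $\Pi=\Omega_1\cup\dots\cup\Omega_{p-1}$. Call a column $j\in B$ *broken* if $\Pi$ contains more than $h$ positions of $A_1\times\{j\}$. Let $\mathcal G$ be the event that $\Pi$ misses $\{i^*\}\times B$ and at most $h/2$ columns are broken. A subscript on $\Pr$ indicates the run.

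**Lemma 10.**
$$\Pr_{\mathbf M}(\text{success})\le\Pr_{\mathbf N}(\mathcal G^c)+\frac{16tQ}{hmw}+o(1).$$

*Proof.* In the run on $\mathbf N$, let $Z$ count the unbroken columns $j\in B$ with $(i^*,j)\in\Omega_p$. We first bound $\mathbb EZ$.

Fix $j\in B$, and obtain $\mathbf N^j$ from $\mathbf N$ by setting row $j$ of $\mathbf Y'$ to zero. Suppose $\omega$ meets $A_1\times\{j\}$ in $S\times\{j\}$, where $|S|\le h$. Condition on all factors except row $j$ of $\mathbf Y$, which we call $y$. Outside $S\times\{j\}$, the entries of $\mathbf N$ and $\mathbf N^j$ on $\omega$ are fixed and equal. On $S\times\{j\}$,
$$\mathbf N^j_{S:j}=\mathbf D_{S:j}+\eta\,\mathbf X_{S:}y,\qquad \mathbf N_{S:j}=\mathbf D_{S:j}+\eta\,(\mathbf X_{S:}y+\eta v),$$
where $v=(\mathbf X'\mathbf Y'^\top)_{S:j}$ is fixed. Almost surely $\mathbf X_{S:}$ has independent rows, so $\mathbf X_{S:}y$ has a density. The shift fact and Lemma 8 give
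$$\Pr_{\mathbf N}\big(j\text{ unbroken},\ (i^*,j)\in\Omega_p\big)\le\Pr_{\mathbf N^j}\big((i^*,j)\in\Omega_p\big)+o(1).$$

The law of $\mathbf N^j$ is invariant under permutations of its at least $m/2$ zero rows, which include $i^*$. It is also invariant under permutations of the at least $w/2$ columns in $(B_1\setminus B)\cup\{j\}$. By Lemma 7, the probability on the right is at most $4Q/(mw)$. Summing over the $2t$ columns and using Markov's inequality gives
$$\Pr_{\mathbf N}(Z\ge h/2)\le\frac{16tQ}{hmw}+o(1).$$

Now fix the shuffle and all factors so that $\mathcal G$ holds and $Z<h/2$. The vector $\xi$ is still standard Gaussian. Since $\mathbf M$ and $\mathbf N$ differ only on $\{i^*\}\times B$, the two runs choose the same sets $\Omega_1,\dots,\Omega_p$. These sets contain fewer than $h$ positions of $\{i^*\}\times B$.

The output is therefore a function of fewer than $h$ linear forms in $\xi$. Distinct $\xi$ give distinct matrices, so the output is correct for at most one $\xi$ in each fiber of these forms. The fibers have positive dimension, so by Fubini's theorem the conditional success probability is zero. ∎

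### A.4 The First Two Rounds

Let $p=3$, and suppose in addition to (3) that $2bw\le n$. We pass to the run on the decoys $\mathbf D$, bound the two ways in which $\mathcal G$ can fail there, and then choose $b$ and $w$.

*Step 1: The first round sees only decoys.* Let $\mathcal F$ be the event that $\Omega_1$ has at most $b^2/2$ positions in $A_1\times B_1$. By Markov's inequality,
$$\Pr(\mathcal F^c)\le\frac{4kwQ}{b^2mn}.$$

Let $\omega$ be any set with at most $b^2/2$ positions in that block. By Lemma 9, the entries of $\mathbf D$ on these positions have a density. They are independent of the entries of $\mathbf D$ outside the block. The difference $\mathbf N-\mathbf D$ is supported on the block, is independent of $\mathbf D$, and tends to zero. By continuity of translation, $\mathbf N_\omega\to\mathbf D_\omega$ in total variation. Lemma 8 with $q=1$ gives
$$\Pr_{\mathbf N}(\mathcal F\cap\mathcal G^c)\le\Pr_{\mathbf D}(\mathcal F\cap\mathcal G^c)+o(1).$$

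*Step 2: The special row is missed.* The law of $\mathbf D$ is invariant under permuting the blocks, the columns inside a block, and the zero rows. For $j\in B$, the orbit of $(i^*,j)$ therefore has size at least $mbw/2$. By Lemma 7,
$$\Pr_{\mathbf D}\big(\Pi\text{ meets }\{i^*\}\times B\big)\le\frac{4tQ}{bmw}.$$

*Step 3: Few columns are broken.* Call a row or column *touched* if it contains a position of $\Omega_1\cap(A_1\times B_1)$. Let $T$ count the positions of $\Omega_2\cap(A_1\times B)$ whose row and column are both untouched.

On $\mathcal F$, at most $h/2$ rows and at most $h/2$ columns are touched. If more than $h/2$ columns are broken, then one of them is untouched. That column has more than $h$ positions of $\Pi$ in the rows $A_1$. All of them belong to $\Omega_2$, and more than $h/2$ lie in untouched rows. Thus $T>h/2$.

Fix $(i,j)\in A_1\times B$, and obtain $\mathbf D^{ij}$ from $\mathbf D$ by setting row $i$ and column $j$ to zero. Use the same shuffle for both. If $i$ and $j$ are untouched, then $\mathbf D$ and $\mathbf D^{ij}$ agree on $\Omega_1$, so the two runs choose the same $\Omega_2$.

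In $\mathbf D^{ij}$, row $i$ is one of at least $m/2$ zero rows, and column $j$ is one of at least $n/2$ zero columns. By Lemma 7, $(i,j)$ contributes at most $4Q/(mn)$ to $\mathbb ET$. There are $4kt$ such positions, so
$$\Pr_{\mathbf D}(T>h/2)\le\frac{32ktQ}{hmn}\le\frac{8kwQ}{b^2mn},$$
where we used $w\ge4t$ and $b^2\le h$.

*Step 4: Choice of parameters.* Steps 1–3 and Lemma 10, together with $b\le h$, give
$$\Pr_{\mathbf M}(\text{success})\le\frac{12kwQ}{b^2mn}+\frac{20tQ}{bmw}+o(1).\tag{4}$$

Take $b=\lfloor\sqrt h\rfloor$ and $w=\lceil4\sqrt{btn/k}\rceil$. Since $kt\le n$,
$$4t\le w\le5\sqrt{btn/k}\le5\sqrt b\,n/k.$$
Since $k\ge4r\ge10b^{3/2}$, we get $2bw\le n$. Also $4bk\le tk\le m$. So all requirements on $b$ and $w$ hold.

Substituting in (4) bounds the success probability by $65Q/(b^{3/2}\sqrt{m\Lambda})+o(1)$. Letting $\eta\to0$ gives
$$Q_3\ge\tfrac1{100}\,b^{3/2}\sqrt{m\Lambda}\ge c\,r^{3/4}\sqrt{m\Lambda}.$$
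By Lemma 6 the rank is the same for almost all inputs, so revealing it does not help. ∎

## Appendix B: Proof of Theorem 2

We start with a sampling lemma.

**Lemma 11.** *Take a matrix with at most $m$ rows and rank at most $r$, and keep each row independently with probability $\rho$. With probability at least $1-e^{-L}$, the following holds for every subspace spanned by rows. If $z\ge16rL/\rho$ rows lie outside it, then at least $\rho z/2$ kept rows lie outside it.*

*Proof.* There are at most $(m+1)^r\le e^{rL}$ such subspaces. By the Chernoff bound, each fails with probability at most $e^{-\rho z/8}\le e^{-2rL}$. ∎

The proof has five steps. Every statement also holds with rows and columns exchanged.

*Step 1: Properties of the window.* Except with probability $6e^{-L}$, the following statements and their transposes hold.

- **(P1)** Every nonzero $u\in\mathbb U$ has at least $k'$ nonzero coordinates in $I$.
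- **(P2)** At most $16rL/\theta$ rows of $I$ are exceptional, and at most $16rL/(\alpha\theta)$ rows of $[m]$ are exceptional.

(P1) is trivial if $\alpha=1$. Otherwise write $u=\mathbf Mx$. The span of the rows orthogonal to $x$ omits exactly $\|u\|_0\ge k=16rL/\alpha$ rows, so Lemma 11 applies. For (P2), apply Lemma 11 to the span of the rows $I_0$, once in $\mathbf M_{I:}$ with $\rho=\theta$ and once in $\mathbf M$ with $\rho=\alpha\theta$.

Assume (P1) and (P2). In a rank factorization $\mathbf M=\mathbf F\mathbf G^\top$, both $\mathbf F_{I:}$ and $\mathbf G_{J:}$ have full column rank. This has three consequences.

- We have $\mathbf M=\mathbf M_{:J}\mathbf M_{I:J}^+\mathbf M_{I:}$, so by symmetry it suffices to determine $\mathbf M_{:J}$.
- Every $\mathbf M_{i:J}$ lies in the row space of $\mathbf M_{I:J}$. Nonzero vectors of this space have at least $t'$ nonzero coordinates.
- Linear relations among columns that hold on $I$ hold on all rows. So instruction (b) makes $\mathbf M_{:C_{q-1}}$ known after round $q$.

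The last point shows that the exposure test in (c) uses only earlier observations. For the tests in (a), this is immediate from the definition of a scan and from round 1.

*Step 2: Shallow and deep columns.* Let $I_*$ consist of $I_0$ and the rows of $I$ exposed by $J_0$. Then $I_*\subseteq R_2$.

If $i\in I\setminus I_*$, then $\mathbf M_{i:J_0}=a_i^\top\mathbf M_{I_0:J_0}$ for some $a_i$. Hence the functional
$$\phi_i(u)=u_i-a_i^\top u_{I_0}$$
vanishes on $\mathbb U_0$. In particular, a vector of $\mathbb U_0$ that vanishes on $I_*$ vanishes on $I$, and it is then zero by (P1). So a non-exceptional column of $J$ is determined by $\mathbf M_{:J_0}$ and its entries on $I_*$.

Call an exceptional column of $J$ *shallow* if it is exposed by $I_*$, and *deep* otherwise. For a deep column $j$, fix $u^j\in\mathbf M_{:j}+\mathbb U_0$ that vanishes on $I_*$. It is nonzero, so it has at least $k'$ nonzero coordinates in $I$. Each such coordinate $i$ has two properties.

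- Column $j$ is exposed by $I_0\cup\{i\}$, because $\phi_i(\mathbf M_{:j})=\phi_i(u^j)=u^j_i\ne0$.
- Row $i$ is exceptional, because $u^j\in\mathbb U$ vanishes on $I_0$ but not at $i$.

These vectors are fixed once $I,J,I_0,J_0$ are. The set $I_1$ misses a given subset of $I$ of size at least $k'/2$ with probability at most $e^{-2L}$. So, except with probability $(m+n)e^{-2L}$, the following statement and its transpose hold.

- **(P3)** For every deep column $j$, some $i\in I_1$ has $u^j_i\ne0$.

*Step 3: What the rounds reveal.* If $p=4$, let $K$ be the set of deep columns. If $p=3$, let $K$ be the set of columns of $J$ not exposed by $I_0$. In both cases no column of $K$ is exposed by $I_0$, and $K$ does not depend on $I_1$ or $J_1$. We claim:

1. $K\cap J_1\subseteq C_{p-2}$.
2. Every exceptional column of $J\setminus K$ is in $C_{p-1}$.
3. Every exceptional column of $J$ is exposed by $R_{p-1}$.

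Let $p=4$. By (P3), deep columns of $J_1$ are exposed by $I_0\cup I_1$, so they are in $C_2$. Shallow columns are exposed by $R_2$, so they are in $C_3$. This proves the first two claims. Their transposes show that every exceptional row of $I_1$ is in $R_3$. The row supplied by (P3) is such a row, so every deep column is exposed by $R_3$.

Let $p=3$. Then $J_1\subseteq C_1$, and the columns exposed by $I_0$ are in $C_2$. Deep columns are exposed by $R_1=I_0\cup I_1$, and shallow columns are exposed by $R_2$. This proves the claims.

By claim 3, the algorithm identifies all exceptional columns of $J$ and has scanned them by round $p$. It can also compute $K$. Combining this with claim 2 and Steps 1–2, after round $p$ it knows:

- the whole window $\mathbf M_{I:J}$;
- every non-exceptional column of $J$ in full;
- every column of $J\setminus K$ in full.

*Step 4: Decoding.* For $j\in K$, put $z^j=\mathbf M_{I_0:J_0}^+\mathbf M_{I_0:j}$. Since $j$ is not exposed by $I_0$, we have $\mathbf M_{I_0:j}=\mathbf M_{I_0:J_0}z^j$. We predict the entry $\mathbf M_{i:j}$ by $\mathbf M_{i:J_0}z^j$. The mistakes in row $i\in[m]$ form the set
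$$E_i=\{j\in K:\mathbf M_{i:j}\ne\mathbf M_{i:J_0}z^j\}.$$
These sets are fixed once $I,J,I_0,J_0$ are. So, except with probability $(m+n)e^{-2L}$, the following statement and its transpose hold.

- **(P4)** $J_1$ meets every $E_i$ with $|E_i|\ge t'/2$.

Suppose row $i$ is exposed by $C_{p-2}$. By claim 3, instruction (c) observes it on every exceptional column of $J$. So $\mathbf M_{i:J}$ is known.

Otherwise $\mathbf M_{i:C_{p-2}}=a^\top\mathbf M_{I_0:C_{p-2}}$ for some $a$. The set $C_{p-2}$ contains $J_0$ and, by claim 1, $K\cap J_1$. Hence for $j\in K\cap J_1$,
$$\mathbf M_{i:j}=a^\top\mathbf M_{I_0:j}=a^\top\mathbf M_{I_0:J_0}z^j=\mathbf M_{i:J_0}z^j.$$
Thus $J_1$ misses $E_i$, and (P4) gives $|E_i|<t'/2$.

Form the vector that has the true entries of row $i$ on $J\setminus K$ and the predictions on $K$. It differs from $\mathbf M_{i:J}$ in fewer than $t'/2$ places. The row space of the known matrix $\mathbf M_{I:J}$ has Hamming distance at least $t'$. So $\mathbf M_{i:J}$ is the unique element of that space nearest to our vector, and the algorithm takes it.

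This determines $\mathbf M_{:J}$. The total failure probability is at most $6e^{-L}+2(m+n)e^{-2L}\le\epsilon$.

*Step 5: Counting observations.* The algorithm gives up if it finds more exposed rows or columns than (P2) allows. This affects only executions already counted as failures.

We have $\mathbb E|I|\le16rLm/k$, $\mathbb E|I_0|=\theta\,\mathbb E|I|$ and $\mathbb E|I_1|\le8Lm/k$. The row samples are independent of the column samples. The expected costs are therefore bounded as follows.

| Observations | Bound |
|---|---|
| Scans of $I_0$ and $J_0$ | $512\,\theta r^2L^2\Lambda$ |
| The rest of round 1 | $256\,r^{4-p}L^2\Lambda$ |
| Instruction (a) | $256\,r^2L^2(m/k+n/t)/\theta$ |
| Instruction (b): at most $r$ rows and $r$ columns | $(m+n-r)r$ |
| Instruction (c) | $16rL(k+t+32rL)/\theta^2$ |

The last line uses $16rL/\alpha\le k+16rL$ and its transpose. Summing proves the theorem. ∎

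### B.1 Proof of Corollary 3

Let $\ell=1+(m+n)r/\Lambda$. Take $\theta=\min\{1,\ell/r^2\}$ and $\epsilon=1/6$.

If $\ell>r^2$, observe the whole window in one round. In a second round, fully observe the rows and columns of a largest nonsingular submatrix of it. By (P1), this determines $\mathbf M$. The expected cost is at most
$$(m+n-r)r+256r^2L^2\Lambda,\tag{5}$$
which is $\mathcal O(L^2\ell\Lambda)$.

Otherwise $\theta=\ell/r^2$. Condition (2) gives $\ell m/k\ge m/k+rt\ge r^4$, and likewise $\ell n/t\ge r^4$. Therefore
$$\theta r^2\Lambda=\ell\Lambda,\qquad \frac{r^4}{\ell}\Big(\frac mk+\frac nt\Big)\le2\Lambda,\qquad \frac{r^5(k+t)}{\ell^2}\le(m+n)r,\qquad \frac{r^6}{\ell^2}\le\Lambda.$$
By Theorem 2, the expected cost is $\mathcal O(L^2((m+n)r+r^{4-p}\Lambda))$.

In both cases, stop when the cost would exceed six times the bound on its expectation. This gives a worst-case bound and adds at most $1/6$ to the failure probability. ∎

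## Appendix C: Proof of Theorem 4

We keep the conventions of Appendix A.2.

*(i)* Let $\mathbf M=\mathbf F\mathbf G^\top$, where the factors are standard Gaussian with $r$ columns. By (1), $\mathbf M\in\mathcal M$ almost surely. If $Q<mr$, every possible observed set $\omega$ has a row $i$ with fewer than $r$ positions. Condition on everything except $\mathbf F_{i:}$. The fiber argument of Lemma 10 shows that the algorithm observes exactly $\omega$ and succeeds with probability zero. There are finitely many $\omega$, so $Q_\infty\ge mr$. By symmetry, $Q_\infty\ge nr$.

Next let $\mathbf M$ equal a single Gaussian scalar on a $k\times t$ block, and zero elsewhere. By Lemma 7, the run on the zero matrix meets this block with probability at most $Q/\Lambda$. If it misses the block, then the run on $\mathbf M$ is identical and fails almost surely. Hence $Q_\infty\ge2\Lambda/3$.

*(ii)* Take $b=1$ and $w=n$, which satisfy (3). For $p=1$, the event $\mathcal G$ always holds. Lemma 10 gives $Q_1\ge hmn/(24t)$. Transposing gives the same bound with $k$ in place of $t$.

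*(iii)* The upper bound is (5), which holds for all parameters. For the lower bound, assume by transposition that $k\ge r^2\ge9h^2$. Take $b=1$, $w=n$ and $p=2$.

The set $\Omega_1$ meets $\{i^*\}\times B$ with probability at most $2tQ/(mn)$. It has at most $4Q/\Lambda$ positions in $A_1\times B$ on average, while breaking more than $h/2$ columns takes more than $h^2/2$ such positions. By Markov's inequality and Lemma 10,
$$\Pr_{\mathbf M}(\text{success})\le\frac{18tQ}{mn}+\frac{8Q}{h^2\Lambda}+o(1)\le\frac{10Q}{h^2\Lambda}+o(1).$$
So $Q_2\ge h^2\Lambda/15$. Part (i) supplies the term $(m+n)r$. ∎

### C.1 Proof of Corollary 5

The first claim follows from Corollary 3 and Theorem 4(i).

For the second, put $x=n/(kt)=\Lambda/m\ge1$. Corollary 3 gives $Q_4=\widetilde{\mathcal O}(m(r+x))$, and Theorem 1 gives $Q_3\ge c\,m\,r^{3/4}\sqrt x$. In the stated range of $x$, we have $r^{3/4}\sqrt x\ge r^{\delta/2}\max\{r,x\}$. ∎
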